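# Markov Equivalence of CStrees: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of deciding when two CStrees define the same model. The main theorem of Duarte and Solus states that this happens exactly when the trees have the same minimal contexts and pairwise Markov equivalent minimal context graphs. We show that the "only if" direction is false for four binary variables, so the theorem cannot be proved as stated. We prove its remaining assertions, together with a corrected characterization for all CStrees, in which the minimal context graphs are intersected at each outcome before they are compared. The proof uses only Gibbs' inequality and transpositions of consecutive variables. It extends to arbitrary context-specific interventions, where the original criterion fails in both directions.

## 1. Introduction

We consider when two context-specific causal models for categorical variables $X_1,\dots,X_p$ contain the same distributions. For directed acyclic graphs (DAGs) the answer is classical. The model of a DAG consists of the distributions satisfying
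$$P(x)=\prod_{i=1}^p P(x_i\mid x_{\mathrm{pa}(i)}),$$
and two DAGs are *Markov equivalent* if their models coincide. By Verma and Pearl (1990), this holds if and only if they have the same *skeleton* (adjacencies) and the same *v-structures* (paths $a\to b\leftarrow c$ with $a,c$ nonadjacent).

The CStrees of Duarte and Solus (2021) allow the parent set $\mathrm{pa}(i)$ to vary with the outcome $x$. Those authors attach to each CStree a set of *minimal contexts*, with one DAG for each, and assert the following in their Section 3.3.

> **Statement (DS).** Two CStrees define the same model if and only if they have the same minimal contexts and, for each minimal context, their two DAGs have the same skeleton and v-structures.

The following model will refute this statement.

**Example 1.1.** Let $X_1$ and $X_2$ be independent binary variables, and let $X_1$ act as a switch for two further binary variables. In one position it links $X_3$ to $X_4$, and in the other it links $X_3$ to $X_2$:
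$$P(x)=\alpha(x_1)\,\beta(x_2)\cdot\begin{cases}\gamma(x_3,x_4)&\text{if }x_1=0,\\ \delta(x_3\mid x_2)\,\varepsilon(x_4)&\text{if }x_1=1.\end{cases}\tag{1}$$
The five factors are arbitrary positive (conditional) distributions. Either of $X_3,X_4$ can be generated first. A DAG that summarizes both positions of the switch contains $2\to3\to4$ in one case and $2\to3\leftarrow4$ in the other.

The remedy is to compare one DAG for each outcome. Theorem 3.6 gives the resulting characterization, with no restriction on the trees. Corollary 3.7 recovers the true parts of (DS): its criterion is sufficient, and equivalent trees do have the same minimal contexts. Theorem 4.2 treats interventions. The proofs are in the appendices and use no result of Duarte and Solus.

## 2. Related Work

The argument given for (DS) combines a global Markov property for CStrees, the prime ideals of staged tree models, and a construction of Meek (1995) that produces dependence along a d-connecting path. It breaks down where that distribution is placed in the CStree model, because the edges of the path may be active in incompatible contexts. The argument for equality of minimal contexts also assumes that a relation valid throughout a model can be derived from the independence axioms. Our proof needs none of these ingredients. We refer throughout to the arXiv text whose Section 3.3 is titled "Model equivalence"; we have not compared it with the journal version.

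The closest earlier result is Theorem 4 of Pensar, Nyman, Koski and Corander (2015). It characterizes when suitable labeled DAGs encode the same independence relations by comparing one DAG per outcome. Condition (2) of Theorem 3.6 is their criterion. We prove it directly for CStree models and relate it to the minimal context graphs.

The proof draws on several known ideas. Duarte, Marigliano and Sturmfels (2021, Proposition 11 and Corollary 16) use the maximum likelihood estimator as a complete invariant of a staged tree model, and Duarte and Solus record its formula for CStrees. We evaluate it at explicit test distributions, which returns the characteristic imset of Hemmecke, Lindner and Studený (2010). For the converse, we perform the covered edge reversal of Chickering (1995) at all outcomes at once. This operation is akin to the swaps and resizes of Görgen and Smith (2018), but it stays within the class of CStrees. Finally, interventions are represented by extra source nodes, as in Yang, Katcoff and Uhler (2018), and these nodes are treated as random variables, as in Mooij, Magliacane and Claassen (2020).

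## 3. CStrees

### 3.1. CStree models

Let $X_i$ take values in a finite set $\mathcal X_i$ of size $d_i\ge2$. Write $\mathcal X_S=\prod_{i\in S}\mathcal X_i$ and $\mathcal X=\mathcal X_{[p]}$. As in Duarte and Solus, all distributions are strictly positive. A *context* is a partial outcome $x_S$. It determines, and is determined by, the cylinder $[x_S]=\{y\in\mathcal X:y_S=x_S\}$. Its restrictions are its *subcontexts*. Given an order $\pi$ of $[p]$, let $\mathrm{pre}(i)$ be the set of predecessors of $i$.

**Definition 3.1.** A *CStree* $\mathcal T$ consists of an order $\pi$ and, for each $i$, a partition of $\mathcal X$ into cylinders $[x_S]$ with $S\subseteq\mathrm{pre}(i)$. These cylinders are the *stages of $i$*.

This is the original definition, with each stage replaced by its preimage in $\mathcal X$. Write
$$s_i(x)=[x_{\mathrm{pa}_x(i)}]$$
for the stage of $i$ that contains $x$. The *outcome graph* $D_x$ is the DAG with parent sets $\mathrm{pa}_x(i)$. The order and the outcome graphs determine $\mathcal T$. Objects belonging to a second tree $\mathcal T'$ carry a prime.

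For disjoint sets $A,B,C,S$, the relation $A\perp B\mid C,x_S$ says that $X_A$ and $X_B$ are independent given $X_C$ and the event $X_S=x_S$. Each stage $[x_S]$ of $i$ has the *stage relation*
$$i\perp \mathrm{pre}(i)\setminus S\mid x_S .$$
The model $\mathcal M(\mathcal T)$ is the set of distributions satisfying all stage relations. By the chain rule, these are exactly the distributions
$$P(x)=\prod_{i=1}^p\theta_{i,s_i(x)}(x_i),\tag{2}$$
where each $\theta_{i,s}$ is an arbitrary positive distribution on $\mathcal X_i$. Necessarily $\theta_{i,s}=P(X_i=\cdot\mid s)$. Two CStrees are *Markov equivalent* if their models are equal.

### 3.2. Markov properties of CStrees

Let $\mathcal J(\mathcal T)$ be the closure of the stage relations, and of the trivial relations with $A$ or $B$ empty, under the following rules. The first four items apply within any fixed context.

- *Symmetry.* $A\perp B\mid C$ gives $B\perp A\mid C$.
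- *Decomposition* and *weak union.* $A\perp B\cup E\mid C$ gives $A\perp B\mid C$ and $A\perp B\mid C\cup E$, respectively.
- *Contraction.* $A\perp B\mid C\cup E$ and $A\perp E\mid C$ give $A\perp B\cup E\mid C$.
- *Intersection.* $A\perp B\mid C\cup E$ and $A\perp E\mid C\cup B$ give $A\perp B\cup E\mid C$.
- *Specialization.* $A\perp B\mid C\cup N,x_S$ gives $A\perp B\mid C,x_Sy_N$ for every $y_N\in\mathcal X_N$.
- *Absorption.* The relations $A\perp B\mid C,x_Sy_N$ for all $y_N\in\mathcal X_N$ give $A\perp B\mid C\cup N,x_S$.

These rules are valid for positive distributions, so $\mathcal M(\mathcal T)$ is also the set of distributions satisfying $\mathcal J(\mathcal T)$. Applying weak union and specialization to a stage relation shows that
$$\bigl(i\perp j\mid x_{\mathrm{pre}(i)\setminus j}\bigr)\in\mathcal J(\mathcal T)\qquad\text{whenever } j\in\mathrm{pre}(i)\setminus\mathrm{pa}_x(i).\tag{3}$$

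A context $x_M$ is *minimal* if $\mathcal J(\mathcal T)$ contains some relation $A\perp B\mid C,x_M$ but does not contain $A\perp B\mid C\cup N,x_{M\setminus N}$ for any nonempty $N\subseteq M$. The empty context always counts as minimal. Let $\mathcal C_{\mathcal T}$ be the set of minimal contexts.

For $x_M\in\mathcal C_{\mathcal T}$, the *minimal context graph* $G_{x_M}$ has node set $[p]\setminus M$. It has the edge $j\to i$ exactly when $j\in\mathrm{pre}(i)$ and the relation
$$i\perp j\mid \mathrm{pre}(i)\setminus(M\cup j),\,x_M\tag{4}$$
is not in $\mathcal J(\mathcal T)$. These graphs are related to the outcome graphs as follows.

**Lemma 3.2.** *Let $x\in\mathcal X$ and $j\in\mathrm{pre}(i)$.*

*(a) If $j\to i$ is in $D_x$, then it is in $G_{x_M}$ for every minimal subcontext $x_M$ of $x$ with $i,j\notin M$.*

*(b) If $j\to i$ is not in $D_x$, then it is missing from $G_{x_M}$ for some minimal subcontext $x_M$ of $x$ with $M\subseteq\mathrm{pre}(i)\setminus j$.*

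*(c) The graph $G_\emptyset$ of the empty context is the union of all outcome graphs.*

By (a) and (b), $D_x$ is the intersection of the minimal context graphs whose contexts agree with $x$, where each graph constrains only pairs of its own nodes.

### 3.3. Model equivalence

We first disprove (DS).

**Example 3.3.** Consider two CStrees on four binary variables. In both, the variables $1$ and $2$ each have a single stage. The other stages are listed below, with $a$ ranging over $\{0,1\}$.

| Tree | Order | Stages of $3$ | Stages of $4$ |
|---|---|---|---|
| $\mathcal T$ | $1234$ | $[x_1=0]$, $[x_1=1,x_2=a]$ | $[x_1=0,x_3=a]$, $[x_1=1]$ |
| $\mathcal T'$ | $1243$ | $[x_1=0,x_4=a]$, $[x_1=1,x_2=a]$ | $[x_1=0]$, $[x_1=1]$ |

Both trees define the model (1), since they differ only in the order in which $\gamma$ is factored. By Lemma 3.2(c),
$$G_\emptyset=\{1\to3,\ 1\to4,\ 2\to3,\ 3\to4\},\qquad G'_\emptyset=\{1\to3,\ 1\to4,\ 2\to3,\ 4\to3\}.$$
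The second graph has the v-structure $2\to3\leftarrow4$ and the first does not. Hence the "only if" direction of (DS) is false.

The example does not depend on conventions. The empty context carries the nontrivial relation $1\perp2$. Moreover, the proof of Lemma 3.2 gives the same two graphs if $\mathcal J$ is replaced by the set of all relations valid throughout the model.

The corrected theorem rests on two lemmas. The first recovers graphical information from the model.

**Lemma 3.4.** *For every outcome $x$, the set $\mathcal M(\mathcal T)$ determines the skeleton and v-structures of $D_x$.*

The second moves between equivalent trees. Suppose $v$ immediately precedes $w$ in $\pi$. Call $(v,w)$ *covered* if, for every outcome $x$,
$$v\in\mathrm{pa}_x(w)\quad\Longrightarrow\quad\mathrm{pa}_x(w)=\mathrm{pa}_x(v)\cup\{v\}.$$

**Lemma 3.5.** *Let $(v,w)$ be covered in $\mathcal T$. Transposing $v$ and $w$ in the order, and reversing $v\to w$ in each outcome graph that contains it, yields a CStree $\mathcal T^*$ with $\mathcal J(\mathcal T^*)=\mathcal J(\mathcal T)$.*

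We call the passage from $\mathcal T$ to $\mathcal T^*$ a *swap*.

**Theorem 3.6.** *For any two CStrees $\mathcal T,\mathcal T'$ on $\mathcal X$, the following are equivalent:*

1. *$\mathcal M(\mathcal T)=\mathcal M(\mathcal T')$;*
2. *$D_x$ and $D'_x$ have the same skeleton and v-structures for every $x\in\mathcal X$;*
3. *a sequence of swaps transforms $\mathcal T$ into $\mathcal T'$;*
4. *$\mathcal J(\mathcal T)=\mathcal J(\mathcal T')$.*

The valid parts of (DS) follow.

**Corollary 3.7.** *Let $\mathcal T,\mathcal T'$ be CStrees on $\mathcal X$.*

*(a) Suppose that $\mathcal C_{\mathcal T}=\mathcal C_{\mathcal T'}$, and that $G_{x_M}$ and $G'_{x_M}$ have the same skeleton and v-structures for every minimal context $x_M$. Then $\mathcal T$ and $\mathcal T'$ are Markov equivalent.*

*(b) If $\mathcal T$ and $\mathcal T'$ are Markov equivalent, then $\mathcal C_{\mathcal T}=\mathcal C_{\mathcal T'}$, and $\mathcal J(\mathcal T)$ and $\mathcal J(\mathcal T')$ contain the same relations in each minimal context.*

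In particular, (DS) holds as written for trees whose minimal context graphs display, as their d-separations, exactly the relations of their contexts. In Example 3.3 both $2\perp4\mid 1$ and $2\perp4\mid\{1,3\}$ hold, but each of the two graphs displays only one of them.

## 4. Interventional CStrees

An *intervention target* is a set of pairs $(i,s)$, where $s$ is a stage of $i$. Let $\mathcal I=(I_0=\emptyset,I_1,\dots,I_K)$ be a sequence of targets. The model $\mathcal M(\mathcal T,\mathcal I)$ consists of the tuples $(P^0,\dots,P^K)$ of distributions in $\mathcal M(\mathcal T)$ whose parameters satisfy
$$\theta^k_{i,s}=\theta^0_{i,s}\qquad\text{whenever }(i,s)\notin I_k .$$

Duarte and Solus augment each $G_{x_M}$ with nodes $\omega_1,\dots,\omega_K$. They draw $\omega_k\to i$ when $I_k$ contains a stage of $i$ whose context extends $x_M$. They call a target *CS-complete* if it meets two conditions for each $i$:

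- If it contains a stage of $i$ extending a nonempty minimal context, then it contains every stage of $i$ extending that context.
- If it contains a stage of $i$ extending no nonempty minimal context, then it contains every stage of $i$.

The theorem in their Section 4.3 asserts that, for CS-complete targets, two interventional models agree exactly when the augmented graphs have the same skeleta and v-structures. Necessity fails by Example 3.3 with $K=0$. Sufficiency fails as well.

**Example 4.1.** Take three binary variables in the order $123$. Let $2$ have the stages $[x_1=0]$ and $[x_1=1]$. Let $3$ have the stages $[x_1=0]$, $[x_1=1,x_2=0]$ and $[x_1=1,x_2=1]$. Up to symmetry, the only nontrivial relation in $\mathcal J(\mathcal T)$ is $3\perp2\mid x_1=0$. The minimal contexts are therefore the empty context and $x_1=0$.

Let $I_1$ contain only the stage $[x_1=0]$ of $3$, and let $I_1'$ contain all three stages of $3$. Both targets are CS-complete, and each adds exactly the edge $\omega_1\to3$ to both minimal context graphs. The models differ, however, because only $I_1$ forces $P^1(x_3\mid x_1=1,x_2)=P^0(x_3\mid x_1=1,x_2)$.

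Outcome graphs again give a correct criterion, and no completeness assumption is needed. Form $D^{\mathcal I}_x$ from $D_x$ by adding source nodes $\omega_1,\dots,\omega_K$, with an edge $\omega_k\to i$ exactly when $(i,s_i(x))\in I_k$.

**Theorem 4.2.** *Let $\mathcal I,\mathcal I'$ be sequences of targets of equal length for CStrees $\mathcal T,\mathcal T'$ on $\mathcal X$, with $I_0=I_0'=\emptyset$. Then $\mathcal M(\mathcal T,\mathcal I)=\mathcal M(\mathcal T',\mathcal I')$ if and only if $D_x^{\mathcal I}$ and $(D'_x)^{\mathcal I'}$ have the same skeleton and v-structures for every $x\in\mathcal X$.*

## 5. Discussion

The minimal contexts of a CStree, and the relations holding in them, are invariants of its model. The equivalence class of an individual minimal context graph is not, since it can depend on the causal order. Consequently, a v-structure in such a graph need not be an identifiable causal orientation, whereas a v-structure in an outcome graph always is.

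Equivalence can also be tested without listing outcomes. A pair $(v,w)$ is covered exactly when each stage of $w$ whose context involves $v$ becomes a stage of $v$ once $v$ is deleted from that context. The proof of Theorem 3.6 prescribes at most $\binom p2$ transpositions from the two orders alone. The trees are equivalent if and only if each prescribed pair is covered in its turn and the final tree is $\mathcal T'$.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.2.** (a) In (2), take $\theta_{i,s_i(x)}$ nonuniform and all other parameters uniform. The variables after $i$ are then jointly independent of the remaining ones. So, for any outcome $y$, the distribution of $X_i$ given $y_{\mathrm{pre}(i)\cup M}$ is $\theta_{i,s_i(y)}$. Since $j\in\mathrm{pa}_x(i)$, changing coordinate $j$ of $x$ takes it out of $s_i(x)$ and hence changes this distribution. Thus (4) fails for a member of $\mathcal M(\mathcal T)$, and it is not in $\mathcal J(\mathcal T)$.

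(b) By (3), relation (4) lies in $\mathcal J(\mathcal T)$ for $M=\mathrm{pre}(i)\setminus j$. Choose an inclusion-minimal $M\subseteq\mathrm{pre}(i)\setminus j$ for which it does. Then $x_M$ is a minimal context, and $j\to i$ is missing from $G_{x_M}$.

(c) Every $D_x$ is contained in $G_\emptyset$ by (a). If $j\to i$ lies in no $D_x$, then (3) holds for all $x$, and absorption gives (4) with $M=\emptyset$. ∎

**Proof of Lemma 3.4.** Let $Q$ be any positive distribution on $\mathcal X$. For $P$ as in (2),
$$\sum_y Q(y)\log P(y)=\sum_i\ \sum_{s\text{ stage of }i}Q(s)\sum_{a\in\mathcal X_i}Q(X_i=a\mid s)\log\theta_{i,s}(a).$$
By Gibbs' inequality, each innermost sum is maximized only at $\theta_{i,s}=Q(X_i=\cdot\mid s)$. The left side therefore has a unique maximizer over $\mathcal M(\mathcal T)$, namely
$$\widehat Q(x)=\prod_i Q(x_i\mid x_{\mathrm{pa}_x(i)}).\tag{5}$$
In particular, $\widehat Q$ depends only on $Q$ and the set $\mathcal M(\mathcal T)$.

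Now fix $x$ and a nonempty $A\subseteq[p]$. Let $h_j:\mathcal X_j\to[-1,1]$ equal $1$ at $x_j$ and $-1/(d_j-1)$ elsewhere, and put
$$Q(y)=\frac1{|\mathcal X|}\Bigl(1+\frac12\prod_{j\in A}h_j(y_j)\Bigr).$$
Each $h_j$ sums to zero. Hence $Q$ is a positive distribution, and $|\mathcal X_S|\,Q(x_S)$ equals $3/2$ if $A\subseteq S$ and $1$ otherwise. Substituting in (5) gives
$$|\mathcal X|\,\widehat Q(x)=(3/2)^{n(A)},\qquad n(A)=\#\{i\in A: A\setminus i\subseteq\mathrm{pa}_x(i)\}.$$
So the model determines every $n(A)$. Two nodes $a,b$ are adjacent in $D_x$ exactly when $n(\{a,b\})=1$. A path $a-b-c$ with $a,c$ nonadjacent is a v-structure exactly when $n(\{a,b,c\})=1$. ∎

**Proof of Lemma 3.5.** Put $R=\mathrm{pre}(v)$ and $Y=\{x: v\in\mathrm{pa}_x(w)\}$. The set $Y$ is a union of stages of $w$. The stages of $w$ outside $Y$ do not constrain coordinate $v$, so membership in $Y$ does not depend on that coordinate. If $x\in Y$, then coveredness gives $s_v(x)\cap[x_v]=s_w(x)\subseteq Y$, and therefore $s_v(x)\subseteq Y$.

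Thus $Y$ is also a union of stages $s$ of $v$, each of which is divided into the stages $s\cap\{X_v=a\}$ of $w$. To form $\mathcal T^*$, exchange these roles: make each such $s$ a stage of $w$, divided into the stages $s\cap\{X_w=b\}$ of $v$. Keep all other stages. This is a CStree for the transposed order, and it has the stated outcome graphs.

The pair $(w,v)$ is covered in $\mathcal T^*$, and swapping it returns $\mathcal T$. It therefore suffices to show that the stage relations of $\mathcal T^*$ lie in $\mathcal J(\mathcal T)$. Only those of $v$ and $w$ have changed. In each case below, $[x_S]$ is a stage of $\mathcal T$ and $B=R\setminus S$. We use symmetry without comment.

- *A stage of $v$ inside $Y$.* We have $v\perp B\mid x_S$. Absorption of the stage relations of $w$ gives $w\perp B\mid v,x_S$, so contraction gives $\{v,w\}\perp B\mid x_S$. Decomposition now yields $w\perp B\mid x_S$. Weak union and specialization yield $v\perp B\mid x_Sx_w$ for every $x_w$.
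- *A stage of $w$ outside $Y$.* We have $w\perp B\cup v\mid x_S$, and decomposition yields $w\perp B\mid x_S$.
- *A stage of $v$ outside $Y$.* By (3), we have $v\perp w\mid y_R$ for every $y\in[x_S]$. Absorption gives $v\perp w\mid B,x_S$. Contraction with $v\perp B\mid x_S$ yields $v\perp B\cup w\mid x_S$.

These are all the stage relations of $v$ and $w$ in $\mathcal T^*$. ∎

**Proof of Theorem 3.6.** Lemma 3.4 gives $1\Rightarrow2$, and Lemma 3.5 gives $3\Rightarrow4$. Since $\mathcal J(\mathcal T)$ determines $\mathcal M(\mathcal T)$, we have $4\Rightarrow1$.

For $2\Rightarrow3$, induct on the number of pairs that $\pi$ and $\pi'$ order differently. If $\pi=\pi'$, then equal skeleta give $D_x=D'_x$ for all $x$, so $\mathcal T=\mathcal T'$.

Otherwise, remove the longest common final segment of the two orders. Let $v$ be the last remaining element of $\pi'$. It is not the last remaining element of $\pi$, so it has an immediate successor $w$ there. In $\pi'$, the node $v$ comes after $w$ and after all of its $\pi$-predecessors.

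We claim that $(v,w)$ is covered in $\mathcal T$. Suppose $v\to w$ is in $D_x$, so that $w\to v$ is in $D'_x$. Let $u$ precede $v$ in $\pi$.

- If $u$ were adjacent to $v$ but not to $w$, then $u\to v\leftarrow w$ would be a v-structure of $D'_x$ and not of $D_x$.
- If $u$ were adjacent to $w$ but not to $v$, then $u\to w\leftarrow v$ would be a v-structure of $D_x$ and not of $D'_x$.

Hence $\mathrm{pa}_x(w)=\mathrm{pa}_x(v)\cup\{v\}$, which proves the claim.

By Lemma 3.5, the swapped tree $\mathcal T^*$ has the same model as $\mathcal T$. By Lemma 3.4, condition 2 then holds for $\mathcal T^*$ and $\mathcal T'$. Their orders disagree on one fewer pair, so the induction hypothesis applies. ∎

**Proof of Corollary 3.7.** (a) Fix $x$. By Lemma 3.2, two nodes are adjacent in $D_x$ exactly when they are adjacent in every minimal context graph that contains both and whose context agrees with $x$. Hence $D_x$ and $D'_x$ have the same skeleton.

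Let $a\to b\leftarrow c$ be a v-structure of $D_x$, with $a$ before $c$ in $\pi$. Lemma 3.2(b) gives a minimal subcontext $x_M$ of $x$, with $M\subseteq\mathrm{pre}(c)\setminus a$, such that $a,c$ are nonadjacent in $G_{x_M}$. Since $b$ follows $c$, it is not in $M$. By Lemma 3.2(a), $a\to b\leftarrow c$ is a v-structure of $G_{x_M}$, and hence of $G'_{x_M}$. Thus $b$ follows $a$ and $c$ in $\pi'$, so $a\to b\leftarrow c$ is a v-structure of $D'_x$. The same argument applies with the trees exchanged, and Theorem 3.6 gives the result.

(b) By Theorem 3.6, $\mathcal J(\mathcal T)=\mathcal J(\mathcal T')$. The minimal contexts are defined from this set alone. ∎

## Appendix B. Proof for Section 4

**Proof of Theorem 4.2.** The case $K=0$ is Theorem 3.6, so let $K\ge1$. A tuple lies in $\mathcal M(\mathcal T,\mathcal I)$ exactly when $(P^0,P^k)\in\mathcal M(\mathcal T,(\emptyset,I_k))$ for each $k\ge1$. Every such pair extends to a tuple in the model by setting the other distributions equal to $P^0$. Equality of models can therefore be checked for one $k$ at a time. The same holds for the graphical condition, because the v-structures $\omega_k\to i\leftarrow\omega_l$ are determined by the skeleton. We may thus assume $K=1$.

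Add a variable $\omega_1$ with values in $\{0,1\}$, placed first in the order. Split each targeted stage according to the value of $\omega_1$, and replace every other stage $s$ by $\{0,1\}\times s$. This gives a CStree $\mathcal T^+$ whose outcome graph at $(k,x)$ is $D_x^{\mathcal I}$.

By (2), the model $\mathcal M(\mathcal T^+)$ consists of the distributions $(k,x)\mapsto\lambda(k)P^k(x)$, where $\lambda$ is any positive distribution on $\{0,1\}$ and $(P^0,P^1)\in\mathcal M(\mathcal T,\mathcal I)$. Hence $\mathcal M(\mathcal T,\mathcal I)=\mathcal M(\mathcal T',\mathcal I')$ if and only if $\mathcal T^+$ and $(\mathcal T')^+$ are Markov equivalent. Applying Theorem 3.6 to these two trees completes the proof. ∎
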